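# Iteration Bounds for the Sliding Frank-Wolfe Algorithm in Superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sliding Frank-Wolfe algorithm for total variation regularized least squares is known to stop after finitely many iterations on non-degenerate problems. We bound this number from above and below. If the measurement functions are real analytic and each sliding step ends at a stationary point, the number is bounded independently of the data, without any non-degeneracy assumption. For Fourier measurements with cutoff $f$ on the circle, the bound is $2^{O(f)}$. If the sliding steps are local descents, this order is attained: on the $d$-dimensional torus, an open set of non-degenerate problems requires $2^{\Omega(f^d)}$ iterations. In contrast, for well-separated sources on the circle, ideal low-pass measurements, and small noise and regularization, local descent to stationary points needs exactly one iteration per source.

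## I. Superresolution and Sliding Spikes

A blurred image of a few point sources carries information on their positions well below the pixel size. To extract it, one models the sources as a measure $\mu\in\mathcal M(\Omega)$ and the instrument as an operator
$$A\mu=\int_\Omega a\,d\mu,\qquad a=(a_1,\dots,a_m):\Omega\to\mathbb R^m .$$
Here, $\Omega$ is $[0,1]^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Given $b\in\mathbb R^m$ and $\lambda>0$, one solves
$$\min_{\mu\in\mathcal M(\Omega)}J(\mu)=\lambda\|\mu\|_{\mathcal M}+\tfrac12\|A\mu-b\|_2^2.\tag{$\mathcal P$}$$
Put $\eta_\mu=\lambda^{-1}A^*(b-A\mu)$. A finite sum of spikes solves $(\mathcal P)$ exactly when $\|\eta_\mu\|_\infty\le1$ and $\eta_\mu$ equals the sign of the amplitude at each spike.

Following Flinth and Weiss [12], we call $(\mathcal P)$ *non-degenerate* if it has a unique solution $\mu_*$, with finitely many spikes, and $|\eta_{\mu_*}|$ reaches $1$ only at these spikes and has a negative definite Hessian there.

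One way to solve $(\mathcal P)$ is to refine a grid where $|\eta_\mu|$ exceeds $1$ [3], [12]. Another is to let the spikes move [2], [6], using the function
$$G(\alpha,x)=\lambda\|\alpha\|_1+\tfrac12\Big\|\sum_i\alpha_ia(x_i)-b\Big\|_2^2 .$$

**Sliding Frank-Wolfe Algorithm** [6]. Start with $\mu_0=0$ and repeat for $k=0,1,\dots$:

1) Choose $x_*\in\arg\max|\eta_{\mu_k}|$. Stop if $|\eta_{\mu_k}(x_*)|\le1$.
2) Append $x_*$ to the positions of $\mu_k$, and minimize $G$ over the amplitudes.
3) Adjust amplitudes and positions jointly, without increasing $G$. Merge coinciding spikes and discard those of amplitude zero. The result is $\mu_{k+1}$.

An *iteration* is one execution of steps 2 and 3.

On non-degenerate problems, refinement methods eventually converge linearly [10], [11], [12], [17]. Denoyelle, Duval, Peyré and Soubies [6] proved that the sliding algorithm even terminates on such problems. Their experiments suggest that $s$ iterations typically suffice for $s$ spikes. As pointed out in [12], however, the termination result comes without a bound.

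In this paper, we remove the non-degeneracy assumption for analytic measurements and bound the number of iterations uniformly in the data. For low-pass measurements and local sliding, we show that the worst case is exponential. We also identify a regime in which the observed count $s$ is exact.

## II. Main Results

Step 3 leaves the choice of solver open. We distinguish two properties of a run of the algorithm.

A finite sum of spikes $\mu$ is *stationary* if, at each spike, $\eta_\mu$ equals the sign of the amplitude and $\nabla\eta_\mu=0$. On the cube, only the derivatives along the smallest face containing the spike have to vanish. A run is **stationary** if every $\mu_k$ is. This is the property on which the termination proof of [6] rests.

A run is **local** if step 3 always follows a continuous path in $(\alpha,x)$ such that

1) $G$ never exceeds its value at the start of the path;
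2) a spike with amplitude zero after step 2 keeps its position and zero amplitude up to the first time at which $|\eta_\mu|\ge1$ at that position.

Gradient flows are local, and so are proximal gradient methods with short steps, once their iterates are joined by segments. Deleting the zero spikes before sliding is also allowed. A line search that jumps over a barrier of $G$ is not local.

**Theorem II.1.** *Let the $a_j$ be real analytic on $\mathbb T^d$, or on a neighborhood of $[0,1]^d$. There is a finite number $N(A)$ such that, for all $b$ and $\lambda$, every stationary run stops at a solution of $(\mathcal P)$ within $N(A)$ iterations.*

*Suppose that the $a_j$ belong to the space $\mathcal T_f$ of real trigonometric polynomials on $\mathbb T^d$ of degree at most $f$ in each variable. Then one can take*
$$N(A)=(m+1)^2(4df+4)^{(2d+1)m},$$
*and for $d=1$ also $N(A)=3(f+1)^2\,5^{8f+5}$.*

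Neither uniqueness of the solution nor any condition on $\eta_{\mu_*}$ is assumed.

### A. The Worst Case Is Exponential

**Theorem II.2.** *Let the $a_j$ span $\mathcal T_f$ on $\mathbb T^d$, let $\lambda>0$, and let $N\ge1$ be an integer with $3N+1\le(f-1)^d$. There is a non-empty open set of data $b$ for which*

1) *$(\mathcal P)$ is non-degenerate, and its solution has $s=2N+1$ positive spikes;*
2) *every local run performs at least $2^{N-1}=2^{(s-3)/2}$ iterations;*
3) *runs that are both local and stationary exist.*

Together, the two theorems determine the order of the worst case on the circle.

**Corollary II.3.** *Let $d=1$, $f\ge5$, and let the $a_j$ span $\mathcal T_f$. The largest number of iterations of a local stationary run, over all data, lies between $2^{(f-7)/3}$ and $3(f+1)^25^{8f+5}$.*

**Remark 1.** Some form of locality is necessary in Theorem II.2. If step 3 minimizes $G$ globally, every non-optimal iterate has one more spike than its predecessor, so at most $s$ iterations occur.

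**Remark 2.** The hard instances are very ill-conditioned. They consist of a faint, tight cluster on a smooth background. The theorem concerns exact termination, and does not contradict the usual $O(1/k)$ rate for the objective. All spikes stay near only $3N+1$ sites, where they are repeatedly discarded and reinserted. This mechanism is absent from the iterative discretization of [12], which keeps its grid points.

The combinatorial model for Theorem II.2 is the Klee-Minty cube [13]. Exponential examples are also known for the Lasso path [14] and for Wolfe's algorithm with a different insertion rule [5]. Those constructions choose their dictionary freely. Here, the operator is prescribed and the spikes can move.

### B. Well-Separated Sources

The *ideal low-pass filter* on $\mathbb T$ is the operator with
$$\langle a(x),a(y)\rangle=\frac1{2f+1}\sum_{|l|\le f}e^{\mathrm il(x-y)} .$$

**Theorem II.4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $A$ be the ideal low-pass filter, and let $b=A\big(\sum_{i=1}^s\gamma_i\delta_{\xi_i}\big)+e$ with real $\gamma_i\ne0$. Assume that*
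$$\min_{i\ne j}\operatorname{dist}(\xi_i,\xi_j)\ge\frac{\log(s+1)}{\epsilon_0f},\qquad\|A^*e\|_\infty\le\epsilon_0\lambda,\qquad\lambda\le\epsilon_0\min_i|\gamma_i| .$$
*Then every local stationary run stops at a solution after exactly $s$ iterations.*

The signs and the dynamic range of the $\gamma_i$ are arbitrary. The proof uses familiar ideas: kernel estimates as in [4], greedy initialization as in [9], and basins of attraction as in [18].

## III. Counting Stationary Values

We prove Theorem II.1. A stationary $\mu$ satisfies $\lambda\|\mu\|_{\mathcal M}=\lambda\int\eta_\mu\,d\mu=\langle b-A\mu,A\mu\rangle$, and hence
$$J(\mu)=\tfrac12\|b\|_2^2-\tfrac12\|A\mu\|_2^2.\tag{1}$$

If a stationary run stops, its last iterate is optimal. If it does not stop at $\mu_k$, a small spike at $x_*$ with the sign of $\eta_{\mu_k}(x_*)$ lowers $G$, so that $J(\mu_{k+1})<J(\mu_k)$. It therefore suffices to count the values of $J$ on non-optimal stationary measures.

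*Analytic measurements.* By Carathéodory's theorem for cones, a stationary $\mu$ can be replaced by a measure on $p\le m$ of its positions, with the same signs and the same image under $A$. The new measure is stationary, and has the same value by (1). This value is a critical value of one of the functions
$$G_\sigma(\alpha,x)=\lambda\sum_{i=1}^p\sigma_i\alpha_i+\tfrac12\Big\|\sum_{i=1}^p\alpha_ia(x_i)-b\Big\|_2^2,\qquad\sigma\in\{\pm1\}^p.$$
Here $\alpha\in\mathbb R^p$, and each $x_i$ ranges over the torus or over a relatively open face of the cube. There are finitely many such functions.

The set of triples $(b,\lambda,\text{critical value})$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. The number of connected components of the fibers of a definable set is uniformly bounded [7]. By Sard's theorem, the fiber over $(b,\lambda)$ is a null subset of $\mathbb R$, so its components are points. This gives $N(A)$.

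*Trigonometric measurements.* We use two facts. A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{n-1}$ connected components [15]. Any two points of one component are joined within it by a continuous, piecewise $\mathcal C^1$ path [1].

In terms of the amplitudes and of the cosines and sines of the coordinates, the critical set of $G_\sigma$ is defined by equations of degree at most $2df+2$ in at most $(2d+1)m$ variables. The function $G_\sigma$ is constant on each component. Up to permutations, there are at most $(m+1)^2$ choices of $(p,\sigma)$. This gives the first explicit bound.

*The circle.* We encode the spikes by their annihilating polynomials, as in Prony's method. Related counts of critical points appear in [16].

Identify $\mathcal T_f$ with the space $\mathcal H_{2f}$ of real forms of degree $2f$ in $(\cos\frac x2,\sin\frac x2)$. Let $\mu=\mu_+-\mu_-$ be stationary and non-optimal, with $p_\pm$ spikes in $\mu_\pm$. Let $Q_\pm\in\mathcal H_{p_\pm}$ be the product of the factors $\sin\frac{x-x_i}2$ over these spikes. The forms $1\mp\eta_\mu$ are non-zero and divisible by $Q_\pm^2$. In particular, $p_\pm\le f$.

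For fixed $p_\pm$, take as unknowns
$$Q_\pm\in\mathcal H_{p_\pm},\qquad U_\pm\in\mathcal H_{2f-2p_\pm},\qquad u_\pm\in\mathcal H_{2f}^* .$$
These are at most $8f+6$ real variables. Put $v_j=(u_+-u_-)(a_j)$ and $\eta=\lambda^{-1}A^*(b-v)$. Let $W$ be the solution set of
$$1\mp\eta=Q_\pm^2U_\pm,\qquad u_\pm(Q_\pm h)=0\quad\text{for all }h\in\mathcal H_{2f-p_\pm}.$$
These equations have degree at most three. The measure $\mu$ yields a point of $W$ with $v=A\mu$.

Along a differentiable path in $W$,
$$\mp\dot\eta=Q_\pm\,(2\dot Q_\pm U_\pm+Q_\pm\dot U_\pm).$$
Hence $u_\pm(\dot\eta)=0$, and
$$0=(u_+-u_-)(\dot\eta)=-\lambda^{-1}\langle v,\dot v\rangle .$$
Thus $\|v\|_2$ is constant on each of the at most $3\cdot5^{8f+5}$ components of $W$. Summing over $p_\pm$ and using (1) finishes the proof. $\square$

## IV. Construction of Slow Instances

We prove Theorem II.2. We first show that suitable data confine the spikes to prescribed sites. We then place the sites so that the algorithm counts down in binary.

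### A. Confining the Spikes

Let $\xi_1,\dots,\xi_n$ be sites for which the vectors $a(\xi_i)$ are linearly independent. Let $K$ be their Gram matrix, let $c\in\mathbb R^n$, and put
$$F(z)=\tfrac12z^TKz-c^Tz .$$
For $S\subseteq\{1,\dots,n\}$, let $z^S$ minimize $F$ over the space $\mathbb R^S$ of vectors supported on $S$. The vector $V^S=c-Kz^S$ vanishes on $S$.

The *greedy path* starts at $S_0=\emptyset$, and ends when $V^{S_k}\le0$. Otherwise, let $i_k$ maximize $V^{S_k}_i$, and put $S_k^+=S_k\cup\{i_k\}$. Then $S_{k+1}$ is the support of the minimizer of $F$ over the non-negative vectors in $\mathbb R^{S_k^+}$. Equivalently, it is the unique $S\subseteq S_k^+$ with
$$z^S>0\ \text{ on }S,\qquad V^S\le0\ \text{ on }S_k^+\setminus S.\tag{2}$$

Since $F(z^{S_k})$ decreases strictly, the path ends at the support $S_T$ of the minimizer of $F$ over $\mathbb R^n_+$. Multiplying $K$ by a positive number changes neither the vectors $V^S$ nor the path.

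We call the path *strict* if each $i_k$ is the only maximizer, $V^{S_{k+1}}<0$ on $S_k^+\setminus S_{k+1}$, and $V^{S_T}<0$ outside $S_T$.

**Lemma IV.1.** *Let $A$ be as in Theorem II.2, and let the greedy path be strict, of length $T$. Suppose that some $P\in\mathcal T_f$ with $0\le P\le1$ vanishes exactly at the sites, with positive definite Hessians there. Then, for every $\lambda>0$, there is a non-empty open set of data such that $(\mathcal P)$ is non-degenerate with $|S_T|$ positive spikes, every local run performs at least $T$ iterations, and local stationary runs exist.*

*Proof.* Choose $q_0$ and $y_0$ with $A^*q_0=1-P$ and $(A^*y_0)(\xi_i)=c_i$. We take $b=y+\lambda q_0$, and prove the claims for all large $\lambda$ and all $y$ in a neighborhood of $y_0$. Scaling $b$, $\lambda$ and the amplitudes by a common factor then gives any prescribed $\lambda$.

It suffices to consider an arbitrary sequence of instances with $\lambda\to\infty$ and $y\to y_0$, and to verify the claims eventually. All limits refer to this sequence.

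For $\mu=\sum\alpha_i\delta_{x_i}$, put $\rho_\mu=A^*(y-A\mu)$ and $H=G-\frac12\|b\|_2^2$. Then
$$H=\tfrac12\|A\mu\|_2^2-\langle y,A\mu\rangle+\lambda\sum_i\big(\alpha_i^+P(x_i)+\alpha_i^-(2-P(x_i))\big),\tag{3}$$
$$\eta_\mu=1-P+\rho_\mu/\lambda.\tag{4}$$
Fix disjoint closed balls $U_i$ around the sites. Take them so small that $P$ has a positive definite Hessian on them, and that the $a(x_i)$ are linearly independent whenever $x_i\in U_i$.

We prove by induction on $k\le T$ that, in any local run, $\mu_k$ has exactly one spike for each $i\in S_k$, with
$$\alpha_i\to z_i^{S_k},\qquad x_i\to\xi_i,\qquad\lambda P(x_i)\to0.\tag{5}$$
This is clear for $k=0$. Let $k<T$ and $z'=z^{S_{k+1}}$.

*Insertion.* The functions $\rho_{\mu_k}$ converge uniformly, and the limit takes the values $V^{S_k}$ at the sites. By (4), we have $\eta_{\mu_k}\ge-O(1/\lambda)$ and $\eta_{\mu_k}(\xi_{i_k})>1$. So the run does not stop, and $x_*$ maximizes $\rho_{\mu_k}-\lambda P$. Comparing with $\xi_{i_k}$ and using strictness, we obtain $x_*\to\xi_{i_k}$ and $\lambda P(x_*)\to0$.

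*An energy estimate.* Consider any parameters indexed by $S_k^+$, with $x_i\in U_i$ and $H\le F(z')+o(1)$. By (3) and linear independence, $\alpha$ is bounded and the sum in (3) is $O(1/\lambda)$. Every limit point thus has $\alpha\ge0$, has $x_i=\xi_i$ whenever $\alpha_i>0$, and satisfies $F(\alpha)\le F(z')$.

Hence $\alpha\to z'$, and the last term of (3) tends to zero. So (5) holds for the spikes indexed by $S_{k+1}$, with $k+1$ in place of $k$. Moreover, (4) and strictness give
$$|\eta_\mu(x)|<1\ \text{ eventually, whenever }x\to\xi_i\text{ and }i\in S_k^+\setminus S_{k+1}.\tag{6}$$

*Amplitude step.* At the current positions, the amplitudes $z'$ give $H=F(z')+o(1)$. The estimate therefore applies to the result of step 2. By (6), the amplitudes outside $S_{k+1}$ are exactly zero.

*Sliding step.* Suppose that, on the path, a spike indexed by $S_{k+1}$ reaches $\partial U_i$, or $|\eta_\mu|$ reaches $1$ at one of the zero spikes. At the first such time, the zero spikes are still unchanged, so the energy estimate applies. It excludes both events. The estimate thus applies at the end of the path, which proves (5) for $k+1$. In particular, at least $T$ iterations are performed.

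*Non-degeneracy.* Let $\mu_*$ solve $(\mathcal P)$. Formula (3) holds for $J-\frac12\|b\|_2^2$ on general measures, with integrals in place of the sum. Comparing with $\sum z_i^{S_T}\delta_{\xi_i}$ shows that $A\mu_*$ and the last term of (3) are bounded. That term equals $\lambda(\|\mu_*\|_{\mathcal M}-\langle q_0,A\mu_*\rangle)$, so $\|\mu_*\|_{\mathcal M}$ is bounded too.

As above, $\mu_*$ converges weak-$*$ to $\sum z_i^{S_T}\delta_{\xi_i}$. By (4) and strictness, $|\eta_{\mu_*}|<1$ outside the interiors of the balls $U_i$, $i\in S_T$. On these balls, $\eta_{\mu_*}$ exceeds $-1$ and has a negative definite Hessian. Each of them carries mass, and so contains exactly one point where $\eta_{\mu_*}=1$. All solutions have the same image under $A$, hence the same function $\eta$. Linear independence now gives uniqueness.

*Existence of stationary runs.* In step 3, delete the zero spikes and follow the gradient flow of $G$. By the energy estimate, the flow stays in a compact set on which $G$ is analytic. It therefore converges to a critical point, by Łojasiewicz's theorem on bounded analytic gradient trajectories. The argument of the previous paragraph, applied to the stationary measure $\mu_T$, gives $\|\eta_{\mu_T}\|_\infty\le1$. $\square$

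### B. A Cube of Quadrature Rules

Let $n=3N+1$. We use real nodes $t_1,\dots,t_n$, arranged in *levels* $0,\dots,2N$. Each level $2\ell$ with $1\le\ell\le N$ has two nodes, labeled $+$ and $-$. Every other level has one node.

A *transversal* $S(\sigma)$, $\sigma\in\{\pm1\}^N$, contains one node from each level, namely the node $\sigma_\ell$ from level $2\ell$. Let $\pi_\sigma$ be the polynomial of degree $2N$ that equals $1$ at the node of level $0$ and vanishes on the rest of $S(\sigma)$. Let $r_\ell(\sigma)$ be its value at the unused node of level $2\ell$.

Write
$$m_p(\nu)=\sum_i\nu_it_i^p,\qquad\omega_S(t)=\prod_{i\in S}(t-t_i).$$
For $|S|=2N+1$, let $w^S\in\mathbb R^S$ be the vector with the same moments $m_0,\dots,m_{2N}$ as $w\in\mathbb R^n$.

**Lemma IV.2.** *There are distinct nodes and a closed ball $\mathcal B\subset\mathbb R^n$ of positive radius such that:*

a) *For $w\in\mathcal B$ and $|S|=2N+1$, the vector $w^S$ is positive on $S$ if $S$ is a transversal, and has a negative entry otherwise.*

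b) *The sign of $r_\ell(\sigma)$ is $\sigma_1\cdots\sigma_\ell$, and $|r_1(\sigma)|<\dots<|r_N(\sigma)|$.*

c) *If $S\ne\emptyset$ and $i\ne i'$ lie outside $S$, then $\omega_S(t_i)\ne\omega_S(t_{i'})$.*

*Proof.* Let $R$ be large. Place the nodes of level $j$ at $\pm R^j$ if there are two, and at $R^j$ otherwise. Choose $w$ with $m_p(w)=R^{p^2/2}$ for $p\le2N$.

Measure the mass on level $j$ in units of $R^{-j^2/2}$, and divide the $p$-th moment equation by $R^{p^2/2}$. The right-hand sides become $1$. The node $\pm R^j$ gets the column
$$\big((\pm1)^pR^{-(j-p)^2/2}\big)_{p=0}^{2N}.$$
Negative nodes occur only for even $j$. This column therefore tends to the $j$-th unit vector as $R\to\infty$.

For a transversal, the scaled weights thus tend to $1$. For any non-negative solution, the scaled total masses of the levels solve a square system whose columns are convex combinations of the above columns, level by level. These masses also tend to $1$, uniformly. A non-negative solution must hence charge every level. This proves (a) for the chosen $w$.

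Let $\tau_j$ be the node of $S(\sigma)$ on level $j$. Then
$$r_\ell(\sigma)=\prod_{j=1}^{2N}\frac{\tau_{2\ell}+\tau_j}{\tau_j-1}=(2+o(1))\prod_{j=1}^{2\ell-1}\frac{\tau_{2\ell}}{\tau_j}=(2+o(1))\,\sigma_1\cdots\sigma_\ell\,R^{\ell(2\ell-1)} .$$
This proves (b). Both (a) and (b) persist under small perturbations of $w$ and of the nodes. Property (c) holds for generic nodes. $\square$

### C. Realizing the Cube

Fix these nodes, and fix $h\in\mathbb R^d$ with rationally independent coordinates. For a small $\delta>0$, take the sites $\xi_i=\delta t_ih$. Below, constants are independent of $\delta$ and of $w\in\mathcal B$.

*The Gram matrix.* The derivatives of $t\mapsto a(th)$ at $0$ of orders $0,\dots,n-1$ are linearly independent. Indeed, a relation would give a non-zero polynomial of degree less than $n$ vanishing at the distinct numbers $\mathrm i\langle l,h\rangle$, $l\in\{-f,\dots,f\}^d$.

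Let $K$ be $\delta^{-4N-1}$ times the Gram matrix, and put $Q(\nu)=\nu^TK\nu$. Taylor expansion gives
$$Q(\nu)\asymp\delta^{-4N-1}\sum_{p=0}^{n-1}\delta^{2p}m_p(\nu)^2.\tag{7}$$
The remainder $O(\delta^n\|\nu\|_2)$ in the expansion of $\sum\nu_ia(\xi_i)$ is absorbed, because the Vandermonde matrix of the nodes is invertible. In particular, the $a(\xi_i)$ are linearly independent.

*The polynomial $P$.* Let $f'=\lfloor(f-1)/2\rfloor$. Since $n\le(2f'+1)^d$, the same argument applies to a basis of $\mathcal T_{f'}$. So there are $L_i\in\mathcal T_{f'}$ that equal $1$ at $\xi_i$ and vanish at the other sites. A small positive multiple of
$$\Big(1-\sum_iL_i(x)\Big)^2+\sum_iL_i(x)^2\sum_{l=1}^d\big(1-\cos(x_l-\xi_{i,l})\big)$$
has the properties required of $P$ in Lemma IV.1.

It remains to find a long strict greedy path. We take
$$c=Kw+\theta\varphi,\qquad w\in\mathcal B,\quad\theta\in\{\pm1\},$$
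where $\varphi$ is the unit vector of the node of level $0$.

*Interpolation.* For $i\notin S$, let $\nu_{S,i}$ minimize $Q$ over $e_i+\mathbb R^S$, where $e_i$ is the $i$-th unit vector. Then $K\nu_{S,i}$ vanishes on $S$, and
$$V_i^S=\langle c,\nu_{S,i}\rangle,\qquad z_i^{S\cup\{i\}}=V_i^S/Q(\nu_{S,i}).\tag{8}$$
Let $\nu^\circ_{S,i}\in e_i+\mathbb R^S$ be the vector whose moments of order less than $|S|$ vanish. It represents the error of polynomial interpolation on $S$, evaluated at $t_i$.

From $Q(\nu_{S,i})\le Q(\nu_{S,i}^\circ)$ and (7), we get $m_p(\nu_{S,i})=O(\delta)$ for $p<|S|$. Hence
$$\nu_{S,i}=\nu^\circ_{S,i}+O(\delta).\tag{9}$$
This is the flat limit of kernel interpolation [8].

*Sets of size $2N+1$.* For such $S$, (7) shows that $Q(w-w^S)$ and $Q(\nu_{S,i})$ are $O(\delta)$. It also shows that $\|g\|_2^2\le C\delta Q(g)$ on $\mathbb R^S$. For $g=z^S-w^S$, we obtain
$$Q(g)=g^TK(w-w^S)+\theta\langle\varphi,g\rangle\le C\sqrt{\delta Q(g)} .$$
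Thus $z^S=w^S+O(\delta)$. By Lemma IV.2(a), for small $\delta$, the vector $z^S$ is positive on $S$ exactly when $S$ is a transversal.

Moreover, $w^TK\nu_{S,i}=(w-w^S)^TK\nu_{S,i}=O(\delta)$. By (8) and (9), the value of $V^{S(\sigma)}$ at the unused node of level $2\ell$ is
$$-\theta\,r_\ell(\sigma)+O(\delta).\tag{10}$$

*The counter.* Put $\beta_\ell=1$ if $\theta\sigma_1\cdots\sigma_\ell=-1$, and $\beta_\ell=0$ otherwise. By (10) and Lemma IV.2(b), the greedy path at $S(\sigma)$ inserts the unused node for the largest $\ell$ with $\beta_\ell=1$.

Let $\sigma'$ be obtained by flipping $\sigma_\ell$, which flips $\beta_\ell,\dots,\beta_N$. The weights of $S(\sigma')$ are positive, and (10) is negative at the node it omits from level $2\ell$. By (2), the next set is $S(\sigma')$. Consequently, the integer
$$B=\sum_{\ell=1}^N\beta_\ell2^{N-\ell}$$
decreases by exactly one in each step. All these steps are strict. The transversal with $B=0$ has $V^S<0$ outside $S$, so it supports the global minimizer of $F$ on $\mathbb R^n_+$.

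*The start of the path.* The path begins at $\emptyset$, ends at a transversal, and gains at most one index per step. There is thus a first set of size $2N+1$ on it. This set has positive weights, so it is a transversal. We now choose $w$ so that it does not depend on $\theta$.

By (2) and (8), all steps up to that set are determined by the signs of $\langle c,\nu\rangle$, where $\nu$ ranges over the vectors
$$\nu_{S,i}\quad\text{and}\quad\nu_{S,i}-\nu_{S,i'},\qquad|S|\le2N,\quad i\ne i'\text{ outside }S .$$
These vectors are bounded by (9).

Each of them also has a moment of order at most $2N$ that is bounded away from zero. Indeed, its pairing with $\omega_S$ equals $\omega_S(t_i)$ or $\omega_S(t_i)-\omega_S(t_{i'})$. This is a non-zero constant by Lemma IV.2(c), except for the vector $e_i-e_{i'}$, whose first moment is non-zero.

By (7), it follows that $\|K\nu\|_2\ge Q(\nu)/\|\nu\|_2\ge(C\delta)^{-1}$. The slab $\{w:|w^TK\nu|\le\delta^{-1/2}\}$ therefore covers a fraction $O(\delta^{1/2})$ of $\mathcal B$. For small $\delta$, choose $w\in\mathcal B$ outside these finitely many slabs.

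Since $\langle\varphi,\nu\rangle=O(1)$, all the numbers $\langle c,\nu\rangle$ are now non-zero, with signs independent of $\theta$. So the initial part of the path is strict, and reaches the same transversal for both values of $\theta$.

Choose $\theta$ so that $\beta_1=1$ at this transversal. Then $B\ge2^{N-1}$, and the path has at least that many further steps. Lemma IV.1 now yields Theorem II.2. $\square$

## V. One Iteration per Separated Source

We prove Theorem II.4. Rescale the circle by the factor $f$, and write $\langle a(x),a(y)\rangle=D(x-y)$. Throughout, $C$ denotes absolute constants.

The normalized Dirichlet kernel satisfies $D(0)=1$, $D'(0)=0$ and $\kappa=-D''(0)\in[\frac13,\frac23]$. For $|t|\le\pi f$ and $r\le4$, we have the standard estimates
$$|D^{(r)}(t)|\le\min(1,C/|t|),\qquad|D(t)|\le1-\min(t^2,1)/C.\tag{11}$$
Let $\xi_j$ be a source nearest to a point $x$. Summing a harmonic series, the separation gives
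$$\sum_{i\ne j}\ \sup_{|y-\xi_i|\le1}|D^{(r)}(x-y)|\le C\epsilon_0 .\tag{12}$$
By Bernstein's inequality, all derivatives of $A^*e$ are bounded by $\epsilon_0\lambda$.

*A region of convexity.* For a set $S$ of sources, put
$$m_S=\min_{i\in S}|\gamma_i|,\qquad M_S=\max_{i\notin S}|\gamma_i|,$$
with an empty minimum equal to $\infty$ and an empty maximum equal to $0$. Call $S$ *good* if $M_S\le2m_S$.

Describe a measure with one spike for each $i\in S$ by the coordinates
$$u_i=\big(\alpha_i-\gamma_i,\ \gamma_i(x_i-\xi_i)\big).$$
Let $\mathcal R_S=\{\|u\|_\infty\le\epsilon m_S\}$. We first fix a small absolute constant $\epsilon$, and then choose $\epsilon_0$ much smaller than $\epsilon^2$.

With $E_i=\gamma_iD(\cdot-\xi_i)-\alpha_iD(\cdot-x_i)$, the function $\rho=\lambda\eta_\mu$ is
$$\rho=\sum_{i\notin S}\gamma_iD(\cdot-\xi_i)+\sum_{i\in S}E_i+A^*e .$$
For $u\in\mathcal R_S$, $r\le2$ and $\xi_j$ nearest to $x$, the estimates (11) and (12) give
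$$\big|\rho^{(r)}(x)-\mathbf 1_{j\notin S}\,\gamma_jD^{(r)}(x-\xi_j)\big|\le C\big(\|u\|_\infty+\epsilon_0M_S+\epsilon_0\lambda\big).\tag{13}$$

On $\mathcal R_S$,
$$\nabla_{u_i}G=\big(\lambda\operatorname{sign}\gamma_i-\rho(x_i),\ -(\alpha_i/\gamma_i)\rho'(x_i)\big).$$
The Hessian is the Gram matrix of the vectors $a(x_i)$ and $(\alpha_i/\gamma_i)a'(x_i)$, plus diagonal blocks whose non-zero entries are $-\rho'(x_i)/\gamma_i$ and $-\alpha_i\rho''(x_i)/\gamma_i^2$.

Let $S$ be good. By (12) and (13), the Hessian differs from $\operatorname{diag}(1,\kappa,\dots,1,\kappa)$ by a symmetric matrix with absolute row sums at most $C(\epsilon+\epsilon_0)\le\frac16$. Hence $G$ is $\frac16$-strongly convex on $\mathcal R_S$, and
$$\|u\|_\infty\le6\|\nabla G(u)-\nabla G(0)\|_\infty .$$
Using (13) at $u=0$, every stationary point in $\mathcal R_S$ satisfies
$$\|u\|_\infty\le C(\lambda+\epsilon_0M_S).\tag{14}$$

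*The induction.* We claim that, for $k\le s$, the iterate $\mu_k$ lies in $\mathcal R_S$ for a good set $S$ of size $k$. This holds for $k=0$.

Assume it for some $k<s$, and put $M=M_S$. Since $\lambda\le\epsilon_0M$, (14) shows that the right-hand side of (13) is at most $C\epsilon_0M$. Thus $\|\rho\|_\infty\ge(1-C\epsilon_0)M>\lambda$, and the run continues. By (11) and (13), there is a $j\notin S$ with
$$|\gamma_j|\ge M/2,\qquad|x_*-\xi_j|\le C\sqrt{\epsilon_0}.$$
The set $S'=S\cup\{j\}$ satisfies $m_{S'}\ge M/2$, so it is good.

Let $u^\circ$ describe the measure $\mu_k+\gamma_j\delta_{x_*}$. Then $\|u^\circ\|_\infty\le C\sqrt{\epsilon_0}M$. The Euclidean ball of radius $\epsilon M/4$ around $u^\circ$ therefore lies in $\mathcal R_{S'}$.

The components of $\nabla G$ indexed by $S$ vanished before the new spike was added. By (12), their Euclidean norm is now at most $C\epsilon_0M$. The two new components are at most $C\sqrt{\epsilon_0}M$, by (13) applied to $S'$. Hence
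$$\|\nabla G(u^\circ)\|_2\le C\sqrt{\epsilon_0}M .$$
By strong convexity, $G>G(u^\circ)$ on the boundary of the ball.

Since $G$ is convex in the amplitudes, $G\le G(u^\circ)$ on the segment from $u^\circ$ to the result of step 2. The same inequality holds on the sliding path that follows. Neither can leave the ball, which proves the claim for $k+1$.

*Termination.* For $k=s$, (14) gives $\|u\|_\infty\le C\lambda$. In particular, $|\gamma_i||x_i-\xi_i|^2\le C\epsilon_0\lambda$.

Consider the points whose nearest source is $\xi_i$. There, (12) and a Taylor expansion of $E_i$ give numbers $p_i,p_i'$ with
$$\eta_{\mu_s}=p_iD(\cdot-x_i)+p_i'D'(\cdot-x_i)+O(\epsilon_0)\quad\text{in }\mathcal C^2 .$$
Stationarity at $x_i$ forces $p_i=\operatorname{sign}\gamma_i+O(\epsilon_0)$ and $p_i'=O(\epsilon_0)$.

For $|x-x_i|\le\frac16$, the function $\operatorname{sign}(\gamma_i)\,\eta_{\mu_s}$ is therefore positive and concave, with maximum $1$ at $x_i$. Elsewhere, (11) gives $|\eta_{\mu_s}|<1$. Thus $\|\eta_{\mu_s}\|_\infty=1$, and the run stops at a solution after exactly $s$ iterations. $\square$

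## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] N. Boyd, G. Schiebinger and B. Recht. The alternating descent conditional gradient method for sparse inverse problems. *SIAM Journal on Optimization*, 27(2):616–639, 2017.

[3] K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM: Control, Optimisation and Calculus of Variations*, 19(1):190–218, 2013.

[4] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Communications on Pure and Applied Mathematics*, 67(6):906–956, 2014.

[5] J. A. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. In *Proceedings of STOC*, 2018.

[6] Q. Denoyelle, V. Duval, G. Peyré and E. Soubies. The sliding Frank-Wolfe algorithm and its application to super-resolution microscopy. *Inverse Problems*, 36(1):014001, 2020.

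[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[8] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers and Mathematics with Applications*, 43:413–422, 2002.

[9] A. Eftekhari and M. B. Wakin. Greed is super: A fast algorithm for super-resolution. *arXiv:1511.03385*, 2015.

[10] A. Flinth, F. de Gournay and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Mathematical Programming*, 190:221–257, 2021.

[11] A. Flinth, F. de Gournay and P. Weiss. Grid is good: Adaptive refinement algorithms for off-the-grid total variation minimization. *arXiv:2301.07555*, 2023.

[12] A. Flinth and P. Weiss. Iterative discretization of optimization problems related to superresolution. In *Proceedings of SampTA*, 2019.

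[13] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[14] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of ICML*, 2012.

[15] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[16] G. Ottaviani, P.-J. Spaenlehauer and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM Journal on Matrix Analysis and Applications*, 35(4):1521–1542, 2014.

[17] K. Pieper and D. Walter. Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM: Control, Optimisation and Calculus of Variations*, 27:38, 2021.

[18] Y. Traonmilin and J.-F. Aujol. The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. *Inverse Problems*, 36(4):045003, 2020.
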